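# Minimax risk of learning low-rank multinomial distributions at another temperature

Claude

*Autonomous unpublished manuscript*

Given $n$ i.i.d. samples from a probability matrix $X\in\mathbb R^{k\times d}$, we ask how well its tempered version $T_\beta X\propto (X_{i,j}^\beta)$ can be estimated in total variation. If $X$ is the softmax of $H$, the target is the softmax of $\beta H$. When $X$ or $H$ has rank at most $r\ge2$, we determine the minimax risk up to constants depending only on $\beta$, with no assumption on the entries. With $p\asymp r(k+d)$, small error $\varepsilon$ takes $\Theta(p^{1/\beta}(kd)^{1-1/\beta}/\varepsilon^2)$ samples for $\beta\ge1$, and $\Theta(p(kd)^{1/\beta-1}/\varepsilon^{\max\{2,1/\beta\}})$ samples for $\beta\le 1$. Under balanced marginals, the two low-rank models have the same rate only at $\beta=1$. For example, at $\beta=2$ and constant rank, a $d\times d$ low-rank probability matrix needs $\widetilde\Theta(d)$ samples, while a low-rank softmax needs $\Theta(d^{3/2})$.

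## 1 Introduction

A softmax model is often used at a temperature other than the one at which its data were generated. For a nonzero nonnegative array $X$ and an inverse temperature $\beta>0$, let

$$(T_\beta X)_{i,j}=\frac{X_{i,j}^\beta}{\sum_{u,v}X_{u,v}^\beta}.$$

For the softmax $f(H)=\exp(H)/\sum_{i,j}\exp(H_{i,j})$, we have $T_\beta f(H)=f(\beta H)$.

Rathnashyam, Mohammadi Amiri and Gittens [RMG] study the estimation of $X$ itself. They find that low rank lowers the sample complexity from $kd$ to about $r(k+d)$, whether the constraint is placed on $X$ or on $H$. Since $\beta H$ has the same rank as $H$, one might expect the same saving at every temperature. *How much of the low-rank advantage survives a change of temperature, and do the two kinds of low rank remain equivalent?*

**Contributions.**

1. We find the minimax risk for both low-rank models at every $\beta>0$ and every sample size, with no logarithmic gap.
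2. Under the balanced marginals assumed in [RMG], we show that the two models differ by a power of the dimension at every $\beta\ne1$.
3. We construct an estimator $\hat X$, independent of $\beta$, for which the $kd$ errors $\sqrt n(\hat X_{i,j}^{1/2}-X_{i,j}^{1/2})$ have the $\ell_q$ norms of a standard Gaussian vector in dimension $O(r(k+d))$, for all $q\ge2$.

**Implications.** For $\beta\le1$, low rank saves the full factor $kd/(r(k+d))$ over the unstructured model. For $\beta>1$, it saves only the $\beta$-th root of that factor. For $k=d$, constant rank $r\ge8$ and small constant error, the sample complexity is $d^{a+o(1)}$, with $a$ as follows.

| Model | $\beta\le1$ | $1\le\beta\le2$ | $\beta\ge2$ |
|---|---|---|---|
| Unstructured | $2/\beta$ | $2$ | $2$ |
| Either low-rank model | $2/\beta-1$ | $2-1/\beta$ | $2-1/\beta$ |
| Low-rank softmax, balanced | $1/\beta$ | $2-1/\beta$ | $2-1/\beta$ |
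| Low-rank probabilities, balanced | $1$ | $1$ | $2-1/(\beta-1)$ |

### 1.1 Applications

- **Word embeddings.** GloVe weights co-occurrence counts by a capped $3/4$ power [PSM14]. Without the cap, the population weights are proportional to $T_{3/4}X$.
- **Language modeling.** Power sampling sharpens a joint distribution [KD25], which is the case $\beta>1$. Ordinary temperature sampling tempers each row separately, and Corollary 8 covers it.

### 1.2 Roadmap

Section 2 fixes notation and reviews earlier work. Section 3 states the results. Section 4 constructs the estimator and derives the rates for unrestricted marginals. Appendix A proves the supporting lemmas and the remaining rates. Appendix B states the standard results that we use.

## 2 Background and related works

### 2.1 Probability theory preliminary

We write $e=(i,j)$ for a cell and $\|P-Q\|_{\rm TV}=\frac12\sum_e|P_e-Q_e|$. Powers and square roots of matrices are entrywise, so $\|\sqrt P-\sqrt Q\|_2$ is the Hellinger distance. The variables $\xi_1,\xi_2,\dots$ are independent uniform signs.

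### 2.2 Linear algebra preliminary

For $q>0$, let $\|A\|_q=(\sum_e|A_e|^q)^{1/q}$. The spectral norm is $\|A\|_{\sigma,\infty}$, and $\|A\|_2\le\sqrt{\operatorname{rank}A}\,\|A\|_{\sigma,\infty}$. If $A$ is nonnegative with row and column sums at most $b$, then $\|A\|_{\sigma,\infty}\le b$.

### 2.3 Learning theory preliminary

As in [RMG], we work at a fixed confidence level. The minimax risk $\mathfrak R_\beta(\Theta)$ is the infimum of those $\varepsilon$ for which some estimator $\hat T$ satisfies

$$\mathbf{Pr}_X\big(\|\hat T-T_\beta X\|_{\rm TV}\le\varepsilon\big)\ge 0.9\quad\text{for all }X\in\Theta .$$

The sample space is finite and $T_\beta$ is continuous, so this condition is closed in $X$. Hence $\Theta$ and its closure have the same risk.

The constants in $\lesssim$ and $\asymp$ may depend on $\beta$, and on $\nu$ under Assumption 3. The constants $C,C_0,C_1,\dots$ are absolute.

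### 2.4 Related works

At $\beta=1$, [RMG] give the upper bound $O(\sqrt{r(k+d)\log(k+d)/n})$ under regularity assumptions. Jain and Orlitsky [JO20] learn any rank-$r$ probability matrix of size $d\times d$ in polynomial time from $O(rd\varepsilon^{-2}\log^2(r/\varepsilon))$ samples. See [TCK+26] for multiview models. At $\beta=1$ the logarithms can also be removed by combining Yatracos' estimator [Yat85] with Warren's theorem [War68], and we do not claim that case as new.

For unstructured distributions, the normalizer $\sum_eX_e^\beta$ is the object of Rényi entropy estimation, where the exponent $1/\beta$ for $\beta<1$ already appears [AOST17]. The recent paper [Pow26] draws an exact sample from an integer power of an unknown distribution. We know of no earlier minimax analysis of tempered low-rank models.

The first stage of our estimator is a $\rho$-estimator in the sense of Baraud, Birgé and Sart [BBS17]. Their bound for VC classes gives squared Hellinger risk $O(r(k+d)\log n/n)$. Passing from an $\ell_2$ bound to an $\ell_q$ bound costs another logarithm in general [DJ94]. We remove both losses with Lemma 11. That lemma adapts the dimension count of Rónyai, Babai and Ganapathy [RBG01] from zero patterns to a Shtarkov sum [Sht87]; a related projection argument appears in [Bar02]. We also use the offset symmetrization of [LRS15], and Yatracos' idea of comparing two candidates on a set where they disagree.

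## 3 Model classes and observation model

### 3.1 Observation model

Let $k,d\ge2$. We see independent cells $e_1,\dots,e_n$ drawn from $X$, and $Y$ denotes their empirical distribution. Set

$$N=kd,\qquad p=r(k+d)+1,\qquad \mathcal E(m)=\min\big\{1,(m/n)^{\min\{\beta,1/2\}}\big\},$$

and

$$n_\beta=\begin{cases}pN^{1/\beta-1},&\beta\le1,\\ p^{1/\beta}N^{1-1/\beta},&\beta\ge1.\end{cases}$$

### 3.2 Model classes and main results

**(M1) Unstructured multinomial.** Let $\Theta_1$ be the set of all $k\times d$ probability matrices. It serves as the baseline.

**Theorem 1.** *For every $\beta>0$, $\ \mathfrak R_\beta(\Theta_1)\asymp\mathcal E(N^{\max\{1,1/\beta\}})$.*

**(M2) Low-rank probability matrix.** Let $\Theta_2=\{X\in\Theta_1:\operatorname{rank}X\le r\}$.

**Theorem 2.** *If $2\le r\le\min\{k,d\}$, then $\mathfrak R_\beta(\Theta_2)\asymp\mathcal E(n_\beta)$ for every $\beta>0$.*

The rate changes under the marginal condition of [RMG], which we impose on square matrices.

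**Assumption 3.** *We have $k=d$, and all row and column sums of $X$ are at most $\nu/d$, for a constant $\nu\ge3$.*

Write $\Theta^\nu$ for the members of $\Theta$ that satisfy Assumption 3.

**Theorem 4.** *Let $8\le r\le d$ and*

$$n_\beta'=\begin{cases}r^{1/\beta}d,&\beta\le1,\\ rd,&1\le\beta\le2,\\ r^{1/(\beta-1)}d^{2-1/(\beta-1)},&\beta\ge2.\end{cases}$$

*For $\beta\le1$, $\ \mathfrak R_\beta(\Theta_2^\nu)\asymp\mathcal E(n'_\beta)$. For $\beta>1$, $\ \mathcal E(n'_\beta)\lesssim\mathfrak R_\beta(\Theta_2^\nu)\lesssim\mathcal E(n'_\beta\log d)$.*

**(M3) Low-rank underlying softmax.** Let $\Theta_3=\{f(H):\operatorname{rank}H\le r\}$. We do not bound $H$. If its entries were bounded by a constant, $T_\beta$ would be bi-Lipschitz in total variation and the temperature would affect only constants. The hard instances for the next theorem have logits of size $O_\beta(\log(kdn))$.

**Theorem 5.** *If $2\le r\le\min\{k,d\}$, then $\mathfrak R_\beta(\Theta_3)\asymp\mathcal E(n_\beta)$ for every $\beta>0$.*

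**Theorem 6.** *Let $8\le r\le d$. Then $\mathfrak R_\beta(\Theta_3^\nu)\asymp\mathcal E(rd^{1/\beta})$ for $\beta\le1$, and $\mathfrak R_\beta(\Theta_3^\nu)\asymp\mathcal E(r^{1/\beta}d^{2-1/\beta})$ for $\beta\ge1$.*

All of these upper bounds, except that of Theorem 4 for $\beta>1$, are attained by $T_\beta\hat X$ for the following estimator.

**Theorem 7.** *Let $\Theta$ be $\Theta_2$ or $\Theta_3$. There is an estimator $\hat X\in\Theta$ such that for every $X\in\Theta$, with probability at least $0.9$,*

$$\sum\nolimits_e\Big[\exp\Big(\tfrac n{64}\big(\hat X_e^{1/2}-X_e^{1/2}\big)^2\Big)-1\Big]\le Cp .$$

The same estimator handles row-wise tempering. Let $T^{\rm row}_\beta X$ keep the row sums of $X$ and apply $T_\beta$ to the conditional distribution in each nonzero row.

**Corollary 8.** *Let $4\le r\le d\le k$. Over $\Theta_2$ or $\Theta_3$, the minimax risk of estimating $T_\beta^{\rm row}X$ has order $\mathcal E(rkd^{1/\beta-1})$ for $\beta\le1$, and $\mathcal E(r^{1/\beta}kd^{1-1/\beta})$ for $\beta\ge1$.*

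## 4 Proofs of main results

### 4.1 Lower bound overview

We hide many parameters in a set of cells that is rarely sampled but has large mass after tempering.

Let $X^0$ be a probability matrix that is constant and positive on a set $S$. Split $S$ into $m$ pairs of sets $S_l^+,S_l^-$, with $|S_l^+|=|S_l^-|$ and all sizes within a factor $2$ of each other. For $z\in\{\pm1\}^m$ and $0<\delta\le1/10$, form $X^z$ by multiplying $X^0$ by $\exp(\pm\delta z_l)$ on $S_l^\pm$ and normalizing. Put

$$\mu=X^0(S),\qquad \omega=(T_\beta X^0)(S).$$

**Lemma 9.** *We have $X^z\le1.2X^0$ entrywise. If the closure of $\Theta$ contains $X^z$ for all $z$ and $\delta$, then $\mathfrak R_\beta(\Theta)\gtrsim\omega\min\{1,\sqrt{m/(n\mu)}\}$.*

To prove $\mathfrak R_\beta\gtrsim\mathcal E(n_0)$ for $\beta\ge1$, it is therefore enough to arrange

$$\omega\gtrsim1,\qquad m/\mu\gtrsim n_0. \tag{1}$$

For $\beta\le1$, it is enough to arrange, for each $u\ge1$,

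$$\omega\gtrsim u^{-\beta},\qquad m/\mu\gtrsim un_0, \tag{2}$$

and then take the better of $u=1$ and $u=\max\{1,n/n_0\}$.

Most of our constructions *cut a rectangle $I\times J$ into $g$ bands*. This means that we split $I$ into $g$ sets whose sizes differ by at most one, and pair the columns of $J$, leaving out one column if $|J|$ is odd. Each band and each column pair give one pair $S_l^\pm$. Then $m=g\lfloor|J|/2\rfloor$ and $|S|\ge\frac23|I||J|$. Before normalization, the perturbation changes both the matrix and its logits by a matrix of rank at most $g$.

### 4.2 Upper bound overview

Since $T_\beta X=T_{2\beta}\sqrt X$, the classical continuity estimate for the Mazur map reduces our problem to estimating $\sqrt X$ in $\ell_{2\beta}$.

**Lemma 10.** *Let $x,y$ be nonzero nonnegative arrays, let $q>0$, and let $\eta=\|x-y\|_q/\|x\|_q$. Then*

$$\|T_qx-T_qy\|_{\rm TV}\le\|x^q-y^q\|_1/\|x^q\|_1 .$$

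*The left side is at most $\eta^q$ if $q\le1$, and at most $3q\eta$ if $q\ge1$.*

We use low rank through one property. Fix the true matrix $X$ and a cell with $X_e>0$. For a candidate $Q\in\Theta$, define

$$L_e=Q_e/X_e-1\ \text{ in (M2)},\qquad L_e=\log(Q_e/X_e)\ \text{ in (M3)}. \tag{3}$$

Then $L_e$ is a polynomial of degree at most two in a parameter $\theta\in\mathbb R^p$. This parameter lists the entries of the two rank-$r$ factors and, in (M3), the log-normalizer.

For such polynomials $P_1,\dots,P_n$, let $\pi_\theta$ be the law of the random subset of $\{1,\dots,n\}$ that contains each $t$ independently with probability $P_t(\theta)^2/(1+P_t(\theta)^2)$. The next bound does not depend on $n$, which is why no logarithm arises.

**Lemma 11.** *For any polynomials $P_1,\dots,P_n$ of degree at most two on $\mathbb R^p$ and any integer $s\ge0$,*

$$\sum\nolimits_{|G|\le s}\sup\nolimits_\theta\pi_\theta(G)\le\binom{p+2s}{p}.$$

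**Proof of Lemma 11.** Let $v(\theta)$ be the vector with coordinates $v_G(\theta)=\prod_{t\in G}P_t(\theta)$ for $|G|\le s$. Expanding in monomials of $\theta$ shows that all $v(\theta)$ lie in one subspace of dimension at most $\binom{p+2s}p$. Let $\Pi$ be the orthogonal projection onto it. By Cauchy–Schwarz,

$$v_G(\theta)^2\le\Pi_{G,G}\|v(\theta)\|_2^2\le\Pi_{G,G}\prod\nolimits_t(1+P_t(\theta)^2).$$

Thus $\pi_\theta(G)\le\Pi_{G,G}$, and the sum is at most $\operatorname{tr}\Pi$. ■

Lemma 11 gives the two facts behind our estimator.

**Lemma 12.** *For $\Theta\in\{\Theta_2,\Theta_3\}$, there is an estimator $\tilde X\in\Theta$ with $n\,\mathbf E\|\tilde X^{1/2}-X^{1/2}\|_2^2\le Cp$ for all $X\in\Theta$.*

For two probability matrices, let $D(Q,Q')=\{e:|\sqrt{nQ_e}-\sqrt{nQ'_e}|\ge1\}$. Let $W_e=\sqrt{nY_e}-\sqrt{nX_e}$ be the noise in cell $e$. The second fact says that no nearby candidate can place its disagreements on the noisiest cells.

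**Lemma 13.** *Let $X\in\Theta\in\{\Theta_2,\Theta_3\}$, let $b\ge1$, and let $\mathcal B_X=\{Q\in\Theta:n\|\sqrt Q-\sqrt X\|_2^2\le bp\}$. Then, for a constant $C(b)$ depending only on $b$,*

$$\mathbf E\sup_{Q\in\mathcal B_X}\sum\nolimits_{e\in D(Q,X)}\exp(W_e^2/16)\le C(b)\,p .$$

### 4.3 Low-rank distributions at every temperature

**Proof of Theorem 7.** Take $\tilde X$ from Lemma 12 and set

$$\mathcal B=\{Q\in\Theta:n\|Q^{1/2}-\tilde X^{1/2}\|_2^2\le C_0p\}.$$

For $C_0$ large, $X\in\mathcal B$ with probability at least $0.95$. On that event $\mathcal B\subseteq\mathcal B_X$, with $b=4C_0$. Let $\hat X\in\mathcal B$ minimize, to within $1$, the score

$$\Psi(Q)=\sup_{Q'\in\mathcal B}\sum\nolimits_{e\in D(Q,Q')}\exp\big((\sqrt{nY_e}-\sqrt{nQ_e})^2/16\big).$$

By Lemma 13 and Markov's inequality, with probability at least $0.9$ we have both $X\in\mathcal B$ and $\Psi(X)\le Cp$.

Put $\Delta_e=(n\hat X_e)^{1/2}-(nX_e)^{1/2}$ and $D=D(\hat X,X)$. Since $\Delta_e^2\le2W_e^2+2(W_e-\Delta_e)^2$, the AM–GM inequality gives

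$$\sum\nolimits_{e\in D}\exp(\Delta_e^2/64)\le\tfrac12\big(\Psi(X)+\Psi(\hat X)\big)\le\Psi(X)+1 .$$

Outside $D$ we have $\exp(\Delta_e^2/64)-1\le\Delta_e^2$, and these terms sum to at most $4C_0p$. ■

**Proof of Theorems 1, 2 and 5.** Theorem 1 is the case $r=\min\{k,d\}$ of Theorem 2. We treat the two low-rank models together.

*Upper bound.* For $q\ge2$, the function $|x|^q/(\exp(x^2/64)-1)$ is bounded. So on the event of Theorem 7,

$$n\|\hat X^{1/2}-X^{1/2}\|_2^2\le Cp,\qquad n\|\hat X^{1/2}-X^{1/2}\|_{2\beta}^2\lesssim p^{1/\beta}\quad(\beta\ge1). \tag{4}$$

Apply Lemma 10 with $q=2\beta$, $x=X^{1/2}$ and $y=\hat X^{1/2}$, noting that $\|x\|_q^2=\|X\|_\beta$. If $\beta\ge1$, then $\|X\|_\beta\ge N^{1/\beta-1}$, and so $\eta^2\lesssim n_\beta/n$.

If $\beta\le1$, Hölder's inequality gives $\|x-y\|_q^2\le N^{1/\beta-1}\|x-y\|_2^2$. Jensen's inequality under the law $X$ gives $\sum_eX_e^\beta\ge(\sum_eX_e^2)^{\beta-1}$. Hence

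$$\eta^2\lesssim\big(N\|X\|_2^2\big)^{1/\beta-1}p/n\le n_\beta/n. \tag{5}$$

In both cases Lemma 10 bounds the error by a constant times $\mathcal E(n_\beta)$.

*Lower bound.* Transposing if necessary, assume $k\le d$, so that $p\asymp rd$. A positive probability matrix with at most $r$ distinct rows belongs to both $\Theta_2$ and $\Theta_3$. In each construction below, every $X^z$ has this form.

For $\beta\ge1$, cut the first $r-1$ rows into $r-1$ bands. Let $X^0$ be proportional to $h=(k/(r-1))^{1/\beta}$ on these rows and to $1$ elsewhere. These rows carry at least half of the tempered mass, so $\omega\ge1/3$. Also $m=|S|/2$ and $\mu\le|S|h/N$. Thus $m/\mu\ge N/(2h)\asymp n_\beta$, which is (1).

For $\beta\le1$, cut the last $k-1$ rows into $r-1$ bands. Let $X^0$ be proportional to $h=uN^{1/\beta}$ at the cell $(1,1)$ and to $1$ elsewhere. Then $|S|\ge N/3$, $m\asymp p$, $\mu\le N/h$ and $\omega\ge u^{-\beta}/6$. This is (2) with $n_0=n_\beta$. ■

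## 5 Discussion

Low rank keeps its full advantage when a distribution is flattened, and loses it gradually when the distribution is sharpened. With balanced marginals, the two low-rank models separate for a simple reason. A balanced probability matrix of rank $r$ has $\|X\|_2^2\lesssim r/d^2$, so it must spread over many cells. A softmax of constant rank can put a diagonal at any height, and tempering can either expose that diagonal or suppress it.

Two points remain open. Theorem 4 leaves a factor $\sqrt{\log d}$ in the risk when $\beta>1$. Our estimators are also defined by exhaustive optimization, and we make no claim about their running time.

## A Proofs

### A.1 The two reductions

**Proof of Lemma 9.** The normalizer of $X^z$ is $1+\mu(\cosh\delta-1)$. It is at least $1$ and does not depend on $z$. This gives $X^z\le1.2X^0$ and

$$D_{\rm KL}(X^z\parallel X^{z'})\le2\mu\delta\sinh\delta\le3\mu\delta^2 .$$

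The matrix $T_\beta X^z$ is the same perturbation of $T_\beta X^0$, with $\beta\delta$ in place of $\delta$ and with normalizer at most $\cosh(\beta\delta)$. Each pair $S_l^+\cup S_l^-$ has mass at least $\omega/(2m)$ under $T_\beta X^0$. For distinct words $z,z'$ of the code in Lemma 15, it follows that

$$\|T_\beta X^z-T_\beta X^{z'}\|_{\rm TV}\ge\tfrac18\omega\tanh(\beta\delta).$$

An estimator whose error is below half of this, with probability $0.9$, identifies a uniformly random word with probability $0.9$. By Lemma 15 the mutual information is then at least $m/20$. It is also at most $3n\mu\delta^2$. These bounds contradict each other for $\delta=\frac1{10}\min\{1,\sqrt{m/(n\mu)}\}$. ■

**Proof of Lemma 10.** The first inequality follows from the triangle inequality after changing the normalizer of $y^q$ to that of $x^q$. For $q\le1$, use $|x^q-y^q|\le|x-y|^q$.

For $q\ge1$, use $|x^q-y^q|\le q|x-y|(x+|x-y|)^{q-1}$. Hölder's inequality then gives the bound $q\eta(1+\eta)^{q-1}$. This is at most $3q\eta$ when $\eta\le1/q$, and otherwise $3q\eta>1$. ■

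### A.2 The Hellinger bound

**Lemma 14.** *Let $P_1,\dots,P_n$ have degree at most two on $\mathbb R^p$, and put $a_t(\theta)=\arctan P_t(\theta)$. If $\varphi$ is $5$-Lipschitz and $\varphi(0)=0$, then*

$$\mathbf E\sup_\theta\sum\nolimits_t\big[\xi_t\varphi(a_t(\theta))-a_t(\theta)^2/200\big]\le Cp .$$

**Proof of Lemma 14.** For $\sigma\ge\sqrt p$, let $A_\sigma=\{a(\theta):\|a(\theta)\|_2\le\sigma\}$. We first bound its covering numbers $\mathcal N(A_\sigma,\cdot)$.

Fix $0<\delta\le\sqrt p$. Suppose that $a(\theta_1),\dots,a(\theta_M)\in A_\sigma$, and that their vectors of absolute values $\alpha^1,\dots,\alpha^M$ are $\delta$-separated. Put $\lambda=\log(4M)/p$. We claim that $\lambda\le C\log(2\sigma/\delta)$, and may assume $\lambda\ge1$.

Repeat each polynomial $\ell=\lceil2\lambda p/\delta^2\rceil\le3\lambda p/\delta^2$ times. Let $\pi_i$ be the law $\pi_{\theta_i}$ for this longer list. Its inclusion probabilities are $\sin^2\alpha^i_t$. Since $\cos x\le\exp(-x^2/2)$ for $|x|\le\pi/2$, for $i\ne j$ we have

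$$\pi_i\{G:\pi_j(G)\ge\pi_i(G)\}\le\sum\nolimits_G\sqrt{\pi_i(G)\pi_j(G)}=\prod\nolimits_t\cos^\ell(\alpha^i_t-\alpha_t^j)\le\frac1{4M}.$$

By Markov's inequality, $|G|\le s:=\lfloor4\ell\sigma^2\rfloor$ with $\pi_i$-probability at least $3/4$. So $\pi_i$ gives mass at least $1/2$ to sets $G$ of size at most $s$ for which $\pi_i(G)>\pi_j(G)$ for all $j\ne i$. These families are disjoint for different $i$. Lemma 11 yields

$$M/2\le\binom{p+2s}p\le(70\lambda\sigma^2/\delta^2)^p .$$

Hence $\lambda\le\log(560\lambda\sigma^2/\delta^2)$, and the claim follows from $\log\lambda\le\lambda/2$.

A maximal separated family is a $\delta$-net for the absolute values. Applying Lemma 16 at each net point restores the signs, at the cost of another $\delta$ in the radius. By monotonicity in $\delta$, we obtain

$$\log\mathcal N(A_\sigma,\delta)\le Cp\log\big(2\sigma/\min\{\delta,\sqrt p\}\big)\quad\text{for all }\delta>0 .$$

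Now let $\sigma_j=2^j\sqrt p$ for $j\ge0$, and let $u\ge0$. Apply Lemma 17 to $\varphi(A_{\sigma_j})$ with deviation parameter $u+j$. With probability at least $1-C\exp(-u^2)$, for all $j$,

$$\sup_{a\in A_{\sigma_j}}\sum\nolimits_t\xi_t\varphi(a_t)\le C\sigma_j\big(\sqrt{p(j+1)}+u+j\big).$$

Given $a(\theta)$, take the least $j$ with $a(\theta)\in A_{\sigma_j}$. If $j\ge1$, the penalty is at least $\sigma_j^2/800$. So the supremum in the lemma is at most $C(p+u^2)$ on this event. Integrating the tail finishes the proof. ■

**Proof of Lemma 12.** With the convention $0/0=0$, define

$$\Phi(Q,Q')=\sum\nolimits_{t=1}^n\frac{Q'_{e_t}-Q_{e_t}}{Q'_{e_t}+Q_{e_t}}=-\Phi(Q',Q).$$

Let $\tilde X\in\Theta$ minimize $\sup_{Q'\in\Theta}\Phi(Q,Q')$ over $Q$, to within $1$. Set

$$\Gamma(Q)=\sum\nolimits_e\frac{(Q_e-X_e)^2}{Q_e+X_e}\ge\|\sqrt Q-\sqrt X\|_2^2,\qquad \zeta=\sup_{Q\in\Theta}\Big[\Phi(X,Q)+\frac n4\Gamma(Q)\Big].$$

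The choice of $\tilde X$ gives $\Phi(\tilde X,X)\le\zeta+1$. Hence $\frac n4\Gamma(\tilde X)\le\zeta+\Phi(\tilde X,X)\le2\zeta+1$, and it suffices to show $\mathbf E\zeta\le Cp$.

For $\phi=(Q-X)/(Q+X)$, we have $\mathbf E\phi(e_1)=-\Gamma(Q)/2$ and $\mathbf E\phi(e_1)^2\le\Gamma(Q)$. With $\bar\phi=\phi+\phi^2/8$, this gives

$$\zeta\le\sup_Q\sum\nolimits_t\Big[\bar\phi(e_t)-\mathbf E\bar\phi-\tfrac18\phi(e_t)^2-\tfrac18\mathbf E\phi^2\Big].$$

Introduce an independent copy of the sample and swap corresponding points at random. The quadratic penalty is unchanged by the swaps, so

$$\mathbf E\zeta\le2\,\mathbf E\sup_Q\sum\nolimits_t\big[\xi_t\bar\phi(e_t)-\phi(e_t)^2/8\big].$$

With $L_e$ from (3), we have $\phi(e)=\psi(L_e)$. In (M3), $\psi(x)=\tanh(x/2)$. In (M2), $\psi(x)=x/(2+x)$ for $x\ge-1$, which we extend by $-1$ for $x<-1$. In both cases $\psi(0)=0$, $|\psi|\le1$, and

$$|\psi'(x)|\le4/(1+x^2)\ \text{ a.e.},\qquad|\psi(x)|\ge\tfrac13\min\{1,|x|\}\ge\tfrac15|\arctan x| .$$

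Thus $\bar\phi(e)$ is a $5$-Lipschitz function of $\arctan L_e$, and $\phi(e)^2/8\ge(\arctan L_e)^2/200$. Condition on the sample and apply Lemma 14 with $P_t=L_{e_t}$. ■

### A.3 Noise on the disagreement sets

**Proof of Lemma 13.** Every $Q\in\mathcal B_X$ has $|D(Q,X)|\le bp$. Cells with $X_e=0$ have $W_e=0$ and contribute at most $bp$, so we discard them. Put $\lambda_e=nX_e$ and $w_e=\min\{1,\lambda_e\}$.

*Passing to polynomials.* Let $P_e=\sqrt{\max\{1,\lambda_e\}}\,L_e$ and $y_e=\sqrt{Q_e/X_e}-1$. Then $L_e$ equals $y_e(2+y_e)$ or $2\log(1+y_e)$. In either case,

$$\min\{1,|y_e|\}\le\min\{1,|L_e|\}\le3|y_e| .$$

On $D(Q,X)$ we have $|y_e|\ge\lambda_e^{-1/2}$. Also $w_e\max\{1,\lambda_e\}=\lambda_e$. Therefore every $Q\in\mathcal B_X$ satisfies

$$|P_e|\ge1\text{ on }D(Q,X),\qquad\sum\nolimits_ew_e\min\{1,P_e^2\}\le9\sum\nolimits_e\lambda_ey_e^2\le9bp. \tag{6}$$

*Counting disagreement sets.* For an integer $1\le s\le bp$, let $\mathcal F_s$ consist of the sets of $s$ cells that lie in $D(Q,X)$ for some $Q\in\mathcal B_X$. We claim that, for some $B$ depending only on $b$,

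$$\sum\nolimits_{F\in\mathcal F_s}\prod\nolimits_{e\in F}w_e\le(Bp/s)^{7s}. \tag{7}$$

For each $F\in\mathcal F_s$, fix the parameter $\theta_F$ of one such $Q$. Let $R$ contain each cell independently with probability $w_es/(9bp)$. Call $F$ *caught* if

$$F\subseteq R\quad\text{and}\quad\sum\nolimits_{e\in R\setminus F}\min\{1,P_e(\theta_F)^2\}\le2s .$$

By (6), Markov's inequality and independence, $F$ is caught with probability at least $\frac12(s/(9bp))^s\prod_{e\in F}w_e$.

Now fix $R$, and form $\pi_\theta$ from the list $(P_e)_{e\in R}$. If $F$ is caught, then $G=\{e\in R:|P_e(\theta_F)|\ge1\}$ contains $F$ and has at most $3s$ elements. Moreover,

$$\pi_{\theta_F}(G)\ge2^{-|G|}\exp\Big(-\sum\nolimits_{e\in R\setminus G}P_e(\theta_F)^2\Big)\ge\exp(-3s).$$

By Lemma 11, at most $\exp(3s)\binom{p+6s}{6s}$ sets $G$ arise in this way. Each has at most $2^{3s}$ subsets, which bounds the number of caught sets. Taking expectations over $R$, the left side of (7) is at most

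$$2(9bp/s)^s\,2^{3s}\exp(3s)\binom{p+6s}{6s}.$$

Since $s\le bp$, this proves (7).

*Bounding the noise.* For each integer $j\ge1$ and either sign,

$$\mathbf{Pr}(\pm W_e\ge\sqrt j)\le w_e2^{1-j}.$$

For $\lambda_e\ge1$, this follows from Lemma 18. For $\lambda_e<1$, the lower deviation is impossible. The upper deviation requires $nY_e\ge j$, which has probability at most $\lambda_e^j/j!\le\lambda_e2^{1-j}$.

Let $K_j^\pm=\max_{Q\in\mathcal B_X}|\{e\in D(Q,X):\pm W_e\ge\sqrt j\}|$, and put $s_j=Bp\,2^{(2-j)/7}$. A union bound over $\mathcal F_s$, using (7) and the product bound in Lemma 18, gives

$$\mathbf{Pr}(K_j^\pm\ge s)\le2^{-s}(s_j/s)^{7s}.$$

Summing separately over $s\le s_j$ and $s>s_j$ yields $\mathbf EK_j^\pm\le2s_j$. Group the cells according to $\lfloor W_e^2\rfloor$. The expectation in the lemma is then at most

$$2bp+\sum\nolimits_{j\ge1}4s_j\exp((j+1)/16).$$

The series converges because $1/16<(\log2)/7$, and its sum is a constant times $Bp$. ■

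### A.4 Balanced marginals

**Proof of Theorems 4 and 6.** *Upper bounds from Theorem 7.* Assumption 3 gives $\|X\|_2^2\le\nu/d$. In (M2) it also gives $\|X\|_2^2\le r\nu^2/d^2$. Substituting into (5) proves both upper bounds for $\beta\le1$. For (M3) with $\beta\ge1$, use Theorem 5.

*Upper bound for (M2) with $\beta>1$.* We may assume $n\ge n_\beta'\log d\ge d\log d$. By Lemmas 18 and 19, with probability at least $0.9$ the matrix $Q=X$ satisfies

$$\|Y-Q\|_{\sigma,\infty}\le C\sqrt{\frac{\nu\log d}{dn}},\qquad\max_e\big|\sqrt{Y_e}-\sqrt{Q_e}\big|\le C\sqrt{\frac{\log d}n}.$$

Let $\check X$ be any member of $\Theta_2$ satisfying both constraints. Since $\check X-X$ has rank at most $2r$, we get $\|\check X-X\|_2^2\lesssim r\log d/(dn)$.

If $\beta\le2$, Hölder's inequality gives $\|\check X-X\|_\beta/\|X\|_\beta\le d\|\check X-X\|_2$. Lemma 10 with $q=\beta$ finishes this case.

If $\beta>2$, set $A=d^2X$ and $E=d^2(\check X-X)$, and let

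$$h=(d/r)^{1/(\beta-1)},\qquad\tau=d^2\log d/n .$$

Then $n_\beta'=d^2/h$ and $\tau\le h$. Write $\langle\cdot\rangle$ for the average over all cells, and let $Z=\langle A^\beta\rangle\ge1$. We have

$$\langle E^2\rangle\lesssim\tau h^{1-\beta},\qquad|E|\lesssim\sqrt{A\tau}+\tau,\qquad|(A+E)^\beta-A^\beta|\lesssim|E|A^{\beta-1}+|E|^\beta .$$

On cells with $A>h$, we have $|E|\lesssim A\sqrt{\tau/h}$. These cells contribute $\lesssim Z\sqrt{\tau/h}$ to the average of the last expression. On the other cells $|E|\lesssim h$. By Cauchy–Schwarz, their contribution is at most a constant times

$$\sqrt{\langle E^2\rangle h^{\beta-2}Z}+h^{\beta-2}\langle E^2\rangle\lesssim Z\sqrt{\tau/h}.$$

The first inequality of Lemma 10 now bounds the error by a constant times $\sqrt{\tau/h}=\sqrt{n_\beta'\log d/n}$.

*Lower bounds.* We describe each $X^0$ before normalization. After normalization, its row and column sums are at most $2/d$. By Lemma 9, those of $X^z$ are then strictly below $\nu/d$.

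*(M2), $\beta\le1$.* Let $g=\lfloor r/4\rfloor$, and split $\{1,\dots,d\}$ into $2g$ intervals whose sizes differ by at most one. Put $h=ug^{1/\beta}$ on the corresponding diagonal blocks and $1$ elsewhere. Let $I$ be the union of the first $g$ intervals and $J$ its complement, and cut $I\times J$ into $g$ bands. Each $X^z$ has rank at most $1+2g+g\le r$. The diagonal blocks contain $\asymp d^2/g$ cells, so $\omega\gtrsim u^{-\beta}$ and $\mu\lesssim g/h$. Since $m\asymp gd$, (2) holds with $n_0=r^{1/\beta}d$.

*(M2), $1\le\beta\le2$.* Take $X^0$ uniform and cut the whole matrix into $r$ bands. Each $X^z$ has at most $r$ distinct rows, and (1) holds with $n_0=rd$.

*(M2), $\beta\ge2$.* Let $h=(d/r)^{1/(\beta-1)}\le d/r$. Put $h$ on a rectangle with $r-1$ rows and $\lfloor d/h\rfloor$ columns, and $1$ elsewhere. Cut the rectangle into $r-1$ bands, so that $X^z$ has at most $r$ distinct rows. Then $|S|h^\beta\asymp d^2$, $m=|S|/2$ and $\mu\le|S|h/d^2$. So (1) holds with $n_0=d^2/h$.

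*(M3), $\beta\le1$.* Let $I=\{1,\dots,\lfloor d/2\rfloor\}$, and let $J$ be its complement. Put $h=ud^{1/\beta}$ on the diagonal, $1$ on $I\times J$, and $0$ elsewhere. Cut $I\times J$ into $g=\lfloor r/8\rfloor$ bands.

To approximate $X^z$, use the logits $\log h-K(i-j)^2$ on $I\times I$ and on $J\times J$. Use $-K$ on $J\times I$, and the logarithm of the perturbation on $I\times J$. This matrix has rank at most $3+3+1+g\le r$, and its softmax tends to $X^z$ as $K\to\infty$. Here $\omega\gtrsim u^{-\beta}$, $\mu\le d/h$ and $m\asymp rd$. So (2) holds with $n_0=rd^{1/\beta}$.

*(M3), $\beta\ge1$.* Let $g=2\lfloor r/4\rfloor$ and $h=(d/r)^{1/\beta}$. Let $I$ consist of $\lfloor d/(2g)\rfloor$ consecutive intervals of length $g$, and let $c(i)$ number the interval containing $i$. Let $S\subseteq I\times I$ be the union of the $g\times g$ diagonal blocks, split into pairs of single cells. Put $h$ on $S$, $0$ on the rest of $I\times I$, and $1$ elsewhere.

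Use logits that vanish outside $I\times I$ and equal

$$\log h-K(c(i)-c(j))^2+M_{i,\,j\bmod g}$$

on $I\times I$. The array $M$ can encode any perturbation on $S$. The rank is at most $3+g\le r$, and the softmax tends to $X^z$ as $K\to\infty$. Since $|S|\asymp rd$, we have $|S|h^\beta\asymp d^2$ and $m/\mu\gtrsim d^2/h$. So (1) holds with $n_0=r^{1/\beta}d^{2-1/\beta}$. ■

### A.5 Row-wise tempering

**Proof of Corollary 8.** Let $x_i,y_i$ be the rows of $X^{1/2},\hat X^{1/2}$, and let $w_i=\|x_i\|_2^2$. For $w_i>0$, put $\eta_i=\|x_i-y_i\|_{2\beta}/\|x_i\|_{2\beta}$. Hölder's inequality and (4) give

$$\sum\nolimits_iw_i\eta_i^2\le\begin{cases}d^{1/\beta-1}\|\hat X^{1/2}-X^{1/2}\|_2^2\lesssim pd^{1/\beta-1}/n,&\beta\le1,\\ N^{1-1/\beta}\|\hat X^{1/2}-X^{1/2}\|_{2\beta}^2\lesssim p^{1/\beta}N^{1-1/\beta}/n,&\beta\ge1.\end{cases}$$

By Lemma 10, the error of $T_\beta^{\rm row}\hat X$ is at most $\|\hat X-X\|_{\rm TV}$ plus a constant times $\sum_iw_i\eta_i^{\min\{2\beta,1\}}$. This also holds when some $y_i=0$, since then $\eta_i=1$. The first term is $O(\sqrt{p/n})$, and Jensen's inequality bounds the second by the stated rate.

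For the lower bound, let $g=\lfloor r/2\rfloor-1$. Choose $g$ pairs of disjoint column groups, all of the same size. Each row and each pair of groups give one pair $S_l^\pm$, so $m=gk$.

- For $\beta\ge1$, use single columns as groups. Put $(d/(2g))^{1/\beta}$ on them and $1$ elsewhere. Then (1) holds with $n_0=r^{1/\beta}kd^{1-1/\beta}$.
- For $\beta\le1$, put $ud^{1/\beta}$ on the first column and $1$ elsewhere. Use groups of size $\lfloor(d-1)/(2g)\rfloor$ among the other columns. Then (2) holds with $n_0=rkd^{1/\beta-1}$.

Each $X^z$ is positive and has at most $2g+2\le r$ distinct columns, so it belongs to both models. Its rows are permutations of one another, so $T_\beta^{\rm row}X^z=T_\beta X^z$. Lemma 9, applied to this family, gives the lower bound. ■

## B Mathematical tools

**Lemma 15** (Gilbert–Varshamov; Fano). *For $m\ge1$, the cube $\{\pm1\}^m$ contains $M\ge\exp(m/8)$ words with pairwise Hamming distances at least $m/4$. If a uniformly random one of $M\ge2$ hypotheses can be identified from data with probability at least $0.9$, then its mutual information with the data is at least $0.9\log M-0.33\ge0.4\log M$.*

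**Lemma 16** ([War68]; [Ver18, Theorem 8.3.18]). *Let $P_1,\dots,P_n$ have degree at most two on $\mathbb R^p$. Let $\varepsilon_t(\theta)$ be $1$ if $P_t(\theta)>0$, and $-1$ otherwise. These sign vectors have VC dimension at most $Cp$. Consequently, if $\|\alpha\|_2\le\sigma$ and $0<\delta\le\sigma$, the vectors $(\varepsilon_t(\theta)\alpha_t)_t$ are covered by $(2\sigma/\delta)^{Cp}$ balls of radius $\delta$.*

**Lemma 17** (Dudley; [Ver18, Theorem 8.1.6]). *Let $A\subseteq\mathbb R^n$ lie in the ball of radius $\sigma$ about $0$, and let $u\ge0$. With probability at least $1-2\exp(-u^2)$,*

$$\sup_{a\in A}\sum\nolimits_t\xi_ta_t\le C\Big(\int_0^{2\sigma}\sqrt{\log\mathcal N(A,\delta)}\,d\delta+(1+u)\sigma\Big).$$

**Lemma 18** (Chernoff; [JP83]). *For $x\ge0$ and either fixed sign, $\mathbf{Pr}(\pm W_e\ge x)\le\exp(-x^2)$. Multinomial counts are negatively associated, so for every set $F$ of cells,*

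$$\mathbf{Pr}(\pm W_e\ge x\text{ for all }e\in F)\le\prod\nolimits_{e\in F}\mathbf{Pr}(\pm W_e\ge x).$$

The first bound is Chernoff's inequality combined with $y\log(y/\lambda)-y+\lambda\ge(\sqrt y-\sqrt\lambda)^2$.

**Lemma 19** (Matrix Bernstein; [Tro12]). *Under Assumption 3, with probability at least $0.95$,*

$$\|Y-X\|_{\sigma,\infty}\le C\Big(\sqrt{\frac{\nu\log d}{dn}}+\frac{\log d}n\Big).$$

Here the centered summands have norm at most $2/n$, and the variance parameter is at most $\nu/(dn)$.
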